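\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\let\labelindent\relax
\usepackage{enumitem}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\overline{\mathbb{B}}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assm}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Which stochastic differential equations become input-to-state stable under input scaling?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A globally asymptotically stable ordinary differential equation becomes input-to-state stable (ISS) once its input is multiplied by a suitable positive function of the state, however the input enters.
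We determine which stochastic differential equations with locally Lipschitz coefficients share this property, for stochastic ISS with bounded non-anticipating inputs.
A scalar example shows that global asymptotic stability in probability is not enough, contrary to a recent claim.
We prove that the property holds if and only if the nominal solutions tend to zero in probability, uniformly for bounded initial states, and the tail of the hitting time of the unit ball, maximized over any bounded set of initial states, is integrable.
These conditions are necessary already for an additive disturbance in the drift.
The equivalence requires neither a Lyapunov function nor nondegenerate noise.
For noise that is nondegenerate outside a bounded set, the second condition can be replaced by finiteness of the mean hitting times.
A planar polynomial example shows that in general it cannot.
\end{abstract}

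\section{Introduction}
Input-to-state stability (ISS) bounds the state of a system by a decaying transient plus a function of the size of the disturbance.
Global asymptotic stability (GAS) of the undisturbed system does not imply ISS, but two classical results of Sontag show that little is missing.
A stabilizable control-affine system can be made ISS by redesigning the feedback \cite{sontag89}.
A general GAS system is \emph{weakly ISS}, meaning that it becomes ISS after a substitution $u=\gamma(x)v$ with a positive function $\gamma$ \cite{sontag90}.
Thus, for ordinary differential equations, GAS is exactly the property of the nominal dynamics that yields weak ISS for every way in which a disturbance may enter.

Moldenhauer, Ne\v{s}i\'c, Granzotto, Postoyan and Teel \cite{source} recently carried this notion over to stochastic differential equations (SDEs).
Starting from a Lyapunov function that certifies GAS in probability (GASp), they construct a scaling under which the Lyapunov decrease persists whenever the state is large compared with the input.
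In \cite[Theorem 4]{source} they conclude that the scaled system is stochastically ISS (SISS) in the sense of \cite{liu}.
The Lyapunov inequality is correct, but we show that the conclusion fails.
The inequality makes solutions return to a bounded set, whereas SISS requires them to be in a bounded set with high probability \emph{at each given time}.
A disturbance can keep launching new excursions, and scaling it down does not make the nominal excursions any shorter.

This raises the question that we answer here: \emph{what property of a nominal SDE takes the place of GAS in Sontag's theorem?}
Let $\tau$ be the time at which the nominal solution from $\xi$ first reaches the closed unit ball.
For locally Lipschitz coefficients and bounded non-anticipating inputs, the answer is convergence to zero in probability, uniformly for bounded $\xi$, together with
\begin{align}
\int_0^\infty\sup_{|\xi|\le R}\P_\xi[\tau>t]\,\td t<\infty\quad\forall R>0.\label{eq:intro}
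\end{align}
These conditions give weak SISS for every locally Lipschitz dependence on the input, and they follow from weak SISS for an additive disturbance in the drift alone.
The position of the supremum in \eqref{eq:intro} matters.
Moving it outside the integral gives the familiar requirement of locally bounded mean hitting times, which we show to be insufficient even for a polynomial system in the plane.

Most work on SISS and on the related noise-to-state stability proposes sufficient conditions of Lyapunov type for the disturbed system, see, e.g., \cite{deng,liu,mateos,cui}.
We do not use these conditions.
In discrete time, \cite{teel} characterizes a different notion of ISS in probability, which is equivalent to GASp under a state-dependent disturbance bound. As noted in \cite{source}, a weak ISS theorem follows for that notion.
For nondegenerate diffusions, the link between mean return times and stationary distributions is classical \cite[Chapter 4]{khas}.
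For controlled diffusions, hitting-time conditions that are uniform over the controls have been used to obtain tightness of invariant and empirical measures \cite{ab,ara}.
In contrast, \eqref{eq:intro} involves only the undisturbed equation, controls the distribution at every fixed time, and is also necessary.
We are not aware of an earlier characterization of this kind.

Our proofs borrow several ideas.
Pemantle and Rosenthal \cite{pr} study moment bounds for sequences with negative drift. They decompose according to the last visit to a bounded set, and they build a counterexample by timing excursions so that they pile up at one instant. We use both devices.
To launch suitable excursions through the drift alone, we prove a Harnack-type inequality in which control takes the place of ellipticity.
It combines a barrier and a point selection in the style of Krylov and Safonov \cite{ks} with a coupling by an added drift as in \cite{atw}.

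Sections \ref{s:prelim} and \ref{s:problem} fix the setting and the problem.
Section \ref{s:main} contains the scalar counterexample and the characterization.
Section \ref{s:check} compares \eqref{eq:intro} with conditions on mean hitting times.
The longer proofs are collected in Section \ref{s:proofs}, and Section \ref{s:conclusion} concludes.

\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, $\B$ for the closed unit ball, and $a^+:=\max\{a,0\}$.
The classes $\mc K$, $\mc K_\infty$ and $\mc{KL}$ are the usual ones.
As in \cite{source}, $\mc{PD}$ consists of the continuous functions on $\R^n$ that vanish at $0$ and are positive elsewhere, and $\mc C_0^2(\R^n)$ of the continuous functions that are $\mc C^2$ away from $0$.
\emph{Integrable} means integrable over $[0,\infty)$.

\section{Preliminaries}\label{s:prelim}
\subsection{Inputs and solutions}
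Let $w$ be a $p$-dimensional Brownian motion with respect to a filtration $(\mc F_t)$ satisfying the usual conditions. We study systems
\begin{align}
\td x=f(x,u)\td t+g(x,u)\td w\label{eq:sys}
\end{align}
with $x\in\R^n$ and $u\in\R^m$, where $f$ and $g$ are locally Lipschitz and vanish at $(0,0)$.
An \emph{input} is a progressively measurable process $u$, and $\|u\|$ is the essential supremum of $|u_t(\omega)|$ over $(t,\omega)$.
For a bounded input, \eqref{eq:sys} has a unique strong solution up to an explosion time, from which on we set $|x_t|:=\infty$.
A \emph{feedback input} has the form $u_t=\mathfrak u(t,x_t)$, with $\mathfrak u$ bounded, measurable, and locally Lipschitz in $x$ uniformly in $t$.

We often restart a solution at a stopping time $S$.
Conditionally on an event of $\mc F_S$ on which $S$ and $|x_S|$ are finite, the shifted process solves \eqref{eq:sys} with the shifted input and Brownian motion.
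Our estimates are uniform over filtered spaces and over $\mc F_0$-measurable initial states in a given ball, so they also hold conditionally on $\mc F_S$.

\subsection{Stability notions}
With $f_0:=f(\cdot,0)$ and $g_0:=g(\cdot,0)$, the \emph{nominal} SDE is
\begin{align}
\td y=f_0(y)\td t+g_0(y)\td w.\label{eq:nom}
\end{align}
We assume throughout that its solutions do not explode.
We write $\P_\xi$ and $\E_\xi$ when $y_0=\xi$, and $\mc L_0$ for the generator of \eqref{eq:nom}.

\begin{defn}
The origin is \emph{GASp} for \eqref{eq:nom} if $\P_\xi[\sup_{t\geq0}|y_t|>r]\to0$ as $\xi\to0$ for each $r>0$, and $\P_\xi[y_t\to0]=1$ for each $\xi$.
\end{defn}

\begin{defn}\label{def:siss}
System \eqref{eq:sys} is \emph{SISS} if for each $\varepsilon\in(0,1)$ there are $\beta\in\mc{KL}$ and $\zeta\in\mc K$ such that
\begin{align}
\P\big[|x_t|\le\beta(|x_0|,t)+\zeta(\|u\|)\big]\ge1-\varepsilon\label{eq:siss}
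\end{align}
for all $t\ge0$, $x_0\in\R^n$ and bounded inputs $u$.
It is \emph{weakly SISS} if there is a \emph{scaling}, that is, a locally Lipschitz $\gamma:\R^n\to\R_{>0}$, for which
\begin{align}
\td x=f(x,\gamma(x)v)\td t+g(x,\gamma(x)v)\td w\label{eq:scaled}
\end{align}
is SISS with input $v$.
We add the words \emph{for feedback inputs} when the estimate is only required for those.
\end{defn}

By causality, the norm in \eqref{eq:siss} may be taken over $[0,t]$ only.
The definition used in \cite{source} is the one for feedback inputs. Our main theorem covers both versions.

\section{Problem statement}\label{s:problem}
We fix the nominal SDE \eqref{eq:nom} and ask when \emph{every} system \eqref{eq:sys} with this nominal part is weakly SISS.
Two such systems serve as test cases:
\begin{align}
\td x&=(f_0(x)+u)\td t+g_0(x)\td w,\label{eq:drift}\\
\td x&=(f_0(x)+u^1)\td t+(g_0(x)+u^2)\td w,\label{eq:full}
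\end{align}
where $u,u^1\in\R^n$ and $u^2\in\R^{n\times p}$.
The hypothesis proposed in \cite{source} is the following one, which implies GASp by \cite[Theorem 5.8]{khas}. Our main theorem does not assume it.

\begin{assm}\label{assm:lyap}
There are $V\in\mc C_0^2(\R^n)$, $\alpha_1,\alpha_2\in\mc K_\infty$ and $\varrho\in\mc{PD}$ with $\alpha_1(|x|)\le V(x)\le\alpha_2(|x|)$ and $\mc L_0V(x)\le-\varrho(x)$ for all $x\ne0$.
\end{assm}

For any solution, $\tau$ denotes the first time at which it lies in $\B$, with $\tau:=\infty$ if there is none.
For the nominal SDE we define
\begin{align}
\pi(t,\xi):=\P_\xi[\tau>t],\qquad q_R(t):=\sup_{|\xi|\le R}\pi(t,\xi).
\end{align}

\section{Weak stochastic input-to-state stability}\label{s:main}
\subsection{GASp is not sufficient}
The following control-affine example rules out scaling even in combination with feedback redesign.
Hence neither of the results of \cite{sontag89,sontag90} carries over to GASp and SISS, and the SISS conclusion of \cite[Theorem 4]{source} does not hold.\footnote{The scaling in \cite{source} is only required to be continuous. The proof below uses nothing more about $k$ and $\gamma$, and applies to any solution.}

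\begin{thm}\label{thm:scalar}
Let $\psi$ be smooth and supported in $[-1,1]$, with $\psi(0)=1$. The scalar system
\begin{align}
\td x=\psi(x)u\,\td t+\tanh(x)\td w
\end{align}
satisfies Assumption \ref{assm:lyap}.
For any locally Lipschitz $k$ and any scaling $\gamma$, the system obtained from $u=k(x)+\gamma(x)v$ is not SISS, even if only constant inputs $v$ are admitted.
\end{thm}
\begin{proof}
Assumption \ref{assm:lyap} holds with $V(x)=|x|^{1/2}$ and $\varrho(x)=\frac18|x|^{-3/2}\tanh^2x$.
Take $x_0=0$ and a constant $v$ for which the drift $b:=\psi\cdot(k+\gamma v)$ satisfies $b(0)>0$.
Given $\rho\ge1$, choose $\lambda>0$ so large that $b+\frac\lambda2\tanh^2>0$ on $[-\rho,\rho]$.
Let $h$ be a convex $\mc C^2$ function with bounded derivative that equals $e^{\lambda x}$ on $[-\rho,\rho]$.
Then $bh'+\frac12h''\tanh^2\ge c\one_{[-\rho,\rho]}$ for some $c>0$.
Since $xb(x)$ and $\tanh x$ are bounded, $\E[x_T^2]=O(T)$. It\^o's formula therefore gives
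\begin{align*}
c\int_0^T\P[|x_t|\le\rho]\,\td t\le\E[h(x_T)]-h(0)=O(\sqrt T).
\end{align*}
SISS would provide a $\rho$ for which the integrand is at least $1/2$ for all $t$, which is impossible.
\end{proof}

\subsection{A necessary and sufficient condition}
We introduce an attractivity condition and a return condition for the nominal SDE.
\begin{itemize}
\item[(A)] For all $r,R>0$, $\ \lim_{t\to\infty}\sup_{|\xi|\le R}\P_\xi[|y_t|>r]=0$.
\item[(R)] For all $R>0$, the function $q_R$ is integrable.
\end{itemize}
GASp implies (A), see Lemma \ref{lem:finite}(c). Condition (R) is \eqref{eq:intro}.

Two propositions lead to the main theorem.
The first shows that (R) survives perturbations that are small enough far from the origin.
This is not immediate, because (R) concerns arbitrarily rare events, while a perturbed solution can be compared with a nominal one only for a bounded time and up to a fixed error probability.
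The proof is in Section \ref{p:robust}.

\begin{prop}\label{prop:robust}
Suppose (A) and (R) hold, and consider any system \eqref{eq:sys} with nominal part \eqref{eq:nom}.
There is a bounded, locally Lipschitz $\delta:\R^n\to\R_{>0}$ with the following property.
For $R>0$ let
\begin{align*}
Q_R(t):=\sup\P[\tau>t],\quad e_R(\rho):=\sup\P\Big[\sup_{t<\tau}|x_t|\ge\rho\Big],
\end{align*}
where the outer suprema run over all solutions with $|x_0|\le R$ and $|u_t|\le\delta(x_t)$.
Then $Q_R$ is integrable, and $e_R(\rho)\to0$ as $\rho\to\infty$.
\end{prop}

The second proposition is the Harnack-type inequality.
A bounded drift cannot, in general, steer a diffusion to the point at which $\pi(t,\cdot)$ is largest, and with degenerate noise $\pi(t,\cdot)$ may be far smaller at nearby points.
Nevertheless, up to a unit time shift, the input can realize a fixed fraction of the supremum, uniformly in $t$.
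We call an input \emph{$(M,R')$-limited} if $|u_s|\le M$ for all $s$, and $u_s=0$ whenever $|x_s|>R'$.

\begin{prop}\label{prop:harnack}
For each $R\ge1$ there are $\ell,M,R',c>0$ such that the following holds for system \eqref{eq:drift}.
For every $t\ge0$ and every $\mc F_0$-measurable $x_0\in\B$, there are a stopping time $S\le\ell$ and an $(M,R')$-limited input vanishing from $S$ on such that
\begin{align}
\E[\pi(t,x_S)]\ge c\,q_R(t+1).\label{eq:harnack}
\end{align}
\end{prop}

The proof is in Section \ref{p:harnack}. The main result reads as follows.

\begin{thm}\label{thm:main}
For the nominal SDE \eqref{eq:nom}, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Every system \eqref{eq:sys} with nominal part \eqref{eq:nom} is weakly SISS.
\item System \eqref{eq:drift} is weakly SISS.
\item System \eqref{eq:full} is weakly SISS for feedback inputs.
\item Conditions (A) and (R) hold.
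\end{enumerate}
\end{thm}
\begin{proof}
Clearly (i) implies (ii) and (iii).
Section \ref{p:suff} derives (i) from (iv) using Proposition \ref{prop:robust}.
Section \ref{p:nec} derives (iv) from (ii) using Proposition \ref{prop:harnack}, and from (iii) by a direct construction.
\end{proof}

Because of (iii), restricting (i) to feedback inputs gives another equivalent statement.
The implication from (ii) to (i) says that tolerating additive drift disturbances, up to scaling, entails tolerating all locally Lipschitz disturbances, including those that change the noise.
If $g_0\equiv0$, then (A) is GAS and $q_R$ vanishes for large $t$, so (R) is automatic. This is why no such condition appears in \cite{sontag90}, and the SISS conclusion of \cite[Theorem 4]{source} is valid for deterministic nominal dynamics.

\begin{remark}\label{rem:zero}
When (A) holds and (R) fails, no confidence level can be guaranteed.
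For every scaling of \eqref{eq:drift} there is then an $M$ such that, for every $\rho$, the infimum of $\P[|x_t|\le\rho]$ over $t\geq0$ and $\|v\|\le M$ is zero, with $x_0=0$. See Section \ref{p:nec}.
\end{remark}

\begin{remark}
A particular system \eqref{eq:sys} can be weakly SISS without (R), for example if it does not depend on $u$.
Also, the inputs that we construct for \eqref{eq:drift} have memory. We do not claim that feedback inputs suffice in (ii).
\end{remark}

\section{The return condition and mean hitting times}\label{s:check}
Since $\E_\xi[\tau]=\int_0^\infty\pi(t,\xi)\td t$, condition (R) implies that the mean hitting times are locally bounded.
We now examine the converse.

\subsection{Scalar systems and nondegenerate noise}
\begin{assm}\label{assm:nondeg}
Either $n=1$, or there are arbitrarily large $R$ such that $g_0(x)g_0(x)^\top$ is positive definite whenever $|x|=R$.
\end{assm}

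\begin{thm}\label{thm:nondeg}
Under Assumption \ref{assm:nondeg}, the statements of Theorem \ref{thm:main} hold if and only if (A) holds and $\E_\xi[\tau]<\infty$ for all $\xi$.
\end{thm}

The proof is in Section \ref{p:nondeg}.
We obtain two ways of strengthening Assumption \ref{assm:lyap} so that weak SISS does follow.

\begin{corollary}\label{cor:lyap}
Let Assumption \ref{assm:lyap} hold. Every system \eqref{eq:sys} with nominal part \eqref{eq:nom} is weakly SISS if, for some $c>0$, either
\begin{enumerate}[label=(\alph*)]
\item Assumption \ref{assm:nondeg} holds and $\varrho\ge c$ outside $\B$, or
\item $\varrho\ge cV^\theta$ outside $\B$ for some $\theta\in(0,1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The origin is GASp, so (A) holds.
In case (a), It\^o's formula gives $\E_\xi[\tau]\le V(\xi)/c$, and Theorem \ref{thm:nondeg} applies.
For (b) we use a standard subgeometric estimate, cf.\ \cite{dfg}.
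The function $F(t,s):=(s^{1-\theta}+c(1-\theta)t)^{1/(1-\theta)}$ is increasing and concave in $s>0$, and $\partial_tF=cs^\theta\partial_sF$.
Thus $F(t,V(y_t))$, stopped at $\tau$, is a supermartingale.
Hence $\pi(t,\xi)\le V(\xi)/F(t,0)$, which gives (R).
\end{proof}

\subsection{Degenerate noise}
Assumption \ref{assm:nondeg} cannot be dropped from Theorem \ref{thm:nondeg} or from Corollary \ref{cor:lyap}(a).
In this subsection, superscripts in parentheses denote coordinates.

\begin{thm}\label{thm:planar}
Let $n=2$, $p=1$, $a(y):=(y^{(2)})^2$ and $b(y):=1-y^{(1)}y^{(2)}$. The polynomial SDE
\begin{align}
\td y=-\tfrac12\big(a(y)+b(y)^2\big)y\,\td t+b(y)y\,\td w\label{eq:planar}
\end{align}
satisfies Assumption \ref{assm:lyap} with $\varrho\ge1/3$ outside $\B$.
The mean $\E_\xi[\tau]$ is locally bounded in $\xi$, and $\E_\xi|y_t|$ decays exponentially for each fixed $\xi$.
However, $q_2(t)\ge1/(18t)$ for $t\ge1$, so the corresponding system \eqref{eq:drift} is not weakly SISS.
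\end{thm}
\begin{proof}
We have $\mc L_0|y|=-\frac12(a+b^2)|y|$ and $\mc L_0|y|^2=-a|y|^2$, and $a+b^2>0$ everywhere.
So Assumption \ref{assm:lyap} holds with $V=|y|+|y|^2$ and $\varrho=-\mc L_0V$.
For $|y|\ge1$ and $s:=y^{(1)}y^{(2)}$ we get $\varrho\ge s^2+\frac12(1-s)^2\ge\frac13$, whence $\E_\xi[\tau]\le3V(\xi)$.
Rays from the origin are invariant, and $a+b^2$ has a positive lower bound on each ray. This gives the exponential decay.

Fix $t\ge1$ and put $\epsilon:=1/(3t)$ and $K:=(1+\epsilon^2)/\epsilon\in[2,6t]$.
Take $\xi$ on the ray spanned by $(1,\epsilon)$ with $|\xi|^2=2$.
Then $Z:=|y|^2$ solves
\begin{align*}
\td Z=-\epsilon K^{-1}Z^2\,\td s+2Z(1-Z/K)\td w,\qquad Z_0=2.
\end{align*}
The constant $K$ solves the same equation without the drift, so $Z\le K$ by the scalar comparison theorem \cite[Proposition 5.2.18]{karatzas}.
The drift is therefore at least $-\epsilon Z$, and $e^{\epsilon s}Z_s$ is a submartingale.
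Stopping at $t\wedge\tau$ gives
\begin{align*}
2\le e^{1/3}\big(1+K\pi(t,\xi)\big)\le\tfrac32\big(1+6t\,\pi(t,\xi)\big).
\end{align*}
Thus $\pi(t,\xi)\ge1/(18t)$, so (R) fails and Theorem \ref{thm:main} applies.
\end{proof}

The ray of slope $\epsilon$ in this example produces excursions of length of order $1/\epsilon$ with probability of order $\epsilon$.
Each ray has a bounded mean return time, but the disturbance may choose the ray according to the time that remains until the state is observed.

\section{Proofs}\label{s:proofs}
\subsection{Two elementary lemmas}
Let $x$ solve \eqref{eq:sys} and $y$ solve \eqref{eq:nom} with the same Brownian motion.
Let $S\le T$ be a stopping time before which $|x_t|,|y_t|\le\rho$ and $|u_t|\le d\le1$.
The inequalities of Doob and Gr\"onwall give
\begin{align}
\E\Big[\sup_{t\le S}|x_t-y_t|^2\Big]\le C_{\rho,T}\big(\E|x_0-y_0|^2+d^2\big).\label{eq:gronwall}
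\end{align}
In particular, the nominal path on $[0,T]$ depends continuously in probability on $\xi$.
Hence the $\P_\xi$-probability of an open set of such paths is lower semicontinuous in $\xi$.

\begin{lem}\label{lem:finite}
Let $R,T>0$ and $\eta\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item There is $\rho$ with $\P_\xi[\sup_{t\le T}|y_t|\ge\rho]\le\eta$ for $|\xi|\le R$.
\item There is $d=d(R,T,\eta)\in(0,1]$ such that, if $x_0=y_0\in R\B$ and $|u_t|\le d$ before a stopping time $S$, then $\P[\sup_{t\le S\wedge T}|x_t-y_t|>\eta]\le\eta$.
\item GASp implies (A).
\end{enumerate}
\end{lem}
\begin{proof}
The open sets $\{\xi:\P_\xi[\sup_{t\le T}|y_t|<\rho]>1-\eta\}$ increase to $\R^n$ as $\rho\to\infty$, so one of them contains $R\B$. This is (a).
For (b), take $\rho$ from (a) for $\eta/2$, stop when either solution leaves $(\rho+1)\B$, and apply \eqref{eq:gronwall} and Chebyshev's inequality.
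For (c), given $r$, choose $r'$ with $\P_\xi[\sup_t|y_t|>r]\le\eta$ for $|\xi|\le r'$.
The open sets $\{\xi:\P_\xi[\min_{t\le T'}|y_t|<r']>1-\eta\}$ increase to $\R^n$ with $T'$, so one of them contains $R\B$.
For this $T'$, the strong Markov property gives $\P_\xi[|y_t|>r]\le2\eta$ for $|\xi|\le R$ and $t\ge T'$.
\end{proof}

\begin{lem}\label{lem:sum}
Let $0=S_0\le S_1\le\dots$ be finite stopping times and $N\geq0$ a random integer with $\{N\ge k\}\in\mc F_{S_{k-1}}$ and $\P[N\ge k]\le a_k$ for $k\ge1$.
Suppose that $\P[S_k-S_{k-1}>s\mid\mc F_{S_{k-1}}]\le h(s)$ on $\{N\ge k\}$ for all $k\geq1$ and $s\le t$. Then
\begin{align}
\P[S_N>t]\le\sum_{k\ge1}a_k\,h\big(t/(2k^2)\big).\label{eq:sum}
\end{align}
The right side is integrable in $t$ if $h$ is integrable and $a_k$ decays geometrically.
\end{lem}
\begin{proof}
Since $\sum_k1/(2k^2)<1$, the event $S_N>t$ forces $S_k-S_{k-1}>t/(2k^2)$ for some $k\le N$. A union bound gives \eqref{eq:sum}.
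The right side has integral $2\sum_kk^2a_k\int_0^\infty h$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:robust}}\label{p:robust}
We first compare the solution with a random walk on a sequence of spheres.
We then estimate $Q_R(t)$ using a sphere that moves outward as $t$ grows.

\emph{Step 1: The spheres.}
Put $R_0:=1$, $R_1:=2$ and $T_0:=1$.
Given $R_i$ with $i\ge1$, use (A) and Lemma \ref{lem:finite}(a) to choose first $T_i\ge T_{i-1}$ and then $R_{i+1}\ge R_i+1$ such that, for $|\xi|\le R_i$,
\begin{align}
\P_\xi\big[|y_{T_i}|>\tfrac12\big]&\le\tfrac1{16},\label{eq:Ti}\\
\P_\xi\Big[\sup_{t\le T_i}|y_t|\ge R_{i+1}-1\Big]&\le\tfrac1{16}.\label{eq:Ri}
\end{align}
Our first requirement on $\delta$ is that, for all $i\ge1$,
\begin{align}
\delta(x)\le d(R_{i+1},T_{i+1},\tfrac18)\quad\text{if }|x|\ge R_{i-1}.\label{eq:delta1}
\end{align}
Consider a solution with $|u_t|\le\delta(x_t)$ and divide the time before $\tau$ into stages.
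A stage of index $i\ge1$ starts with $R_{i-1}<|x|\le R_i$ and ends when $|x|$ reaches $R_{i-1}$ or $R_{i+1}$.
The next stage has index $i-1$ or $i+1$, respectively, and the procedure stops on reaching $R_0$.

Compare $x$ with the nominal solution that starts from the same point at the beginning of a stage of index $i$.
By \eqref{eq:Ti}--\eqref{eq:delta1}, the stage ends at $R_{i-1}$ with conditional probability at least $1-\frac1{16}-\frac1{16}-\frac18=\frac34$.
The same comparison can be started at any time during the stage, using \eqref{eq:Ti} for $i+1$. It shows that the stage ends within a further time $T_{i+1}$ with conditional probability at least $\frac34$.
Its duration $D$ thus satisfies, conditionally on the past,
\begin{align}
\P[D>s]\le4^{-\lfloor s/T_{i+1}\rfloor}.\label{eq:duration}
\end{align}
Let $N$ be the number of stages. Put $X_k:=2^{i}$ if the $k$th stage has index $i$, and $X_k:=0$ if $k>N$.
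Since $\frac14\cdot2+\frac34\cdot\frac12=\frac78$, conditioning on the past at the start of stage $k$ gives
\begin{align}
\E[X_{k+1}\mid\text{past}]\le\tfrac78X_k.\label{eq:walk}
\end{align}
Hence $N$ and $\tau$ are almost surely finite.
The maximal inequality for the supermartingale $X$ gives $e_{R_i}(R_l)\le2^{i-l}$ for $l>i$. This proves the claim on $e_R$.

\emph{Step 2: Truncation.}
Fix $j\ge2$ and let $|x_0|\le R_j$.
Modify the division by letting a stage of index $j$ end only when $|x|$ reaches $R_{j-1}$.
Then \eqref{eq:walk} still holds, so
$\P[N\ge k]\le a_{jk}:=2^j(7/8)^{k-1}$, and $\sum_{k\geq1}a_{jk}=2^{j+3}$.
Define
\begin{align*}
h_j(s)&:=q_{R_j}(s)+4^{-\lfloor s/T_j\rfloor},\\
H_j(t)&:=\sum_{k\ge1}a_{jk}\,h_j\big(t/(2k^2)\big).
\end{align*}
By (R), each $H_j$ is integrable. The key point is that these functions do not depend on $\delta$.
We may therefore choose $1\le L_2<L_3<\dots$ tending to infinity with $\int_{L_j}^\infty H_j\le2^{-j}$, set $\eta_j:=2^{-2j-3}/L_{j+1}$, and only then require, for all $j\ge2$,
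\begin{align}
\delta(x)\le d(R_j,L_{j+1},\eta_j)\quad\text{if }|x|\ge R_{j-1}.\label{eq:delta2}
\end{align}
On a bounded set only finitely many of the constraints \eqref{eq:delta1} and \eqref{eq:delta2} are active.
Together they bound $\delta$ by a positive nonincreasing step function of $|x|$, and we fix a positive Lipschitz $\delta\le1$ below it.

\emph{Step 3: Integrability.}
Suppose a modified stage of index $j$ lasts longer than $s\le L_{j+1}$.
During this time $|x|>R_{j-1}\ge2$.
So either the nominal comparison solution avoids $\B$ up to time $s$, or the two solutions separate by more than $\eta_j$.
By \eqref{eq:delta2}, this has conditional probability at most $q_{R_j}(s)+\eta_j$.
Together with \eqref{eq:duration} for the indices $i<j$, this allows us to apply Lemma \ref{lem:sum} with $h=h_j+\eta_j$. We obtain
\begin{align*}
Q_{R_j}(t)\le H_j(t)+2^{j+3}\eta_j\qquad\forall t\le L_{j+1}.
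\end{align*}
Given $R$, choose $i\ge2$ with $R\le R_i$ and use this bound on $[L_j,L_{j+1}]$ for each $j\ge i$. Then
$\int_0^\infty Q_R\le L_i+\sum_{j\ge i}(2^{-j}+2^{-j})<\infty$. \hfill$\square$

\subsection{Proof of sufficiency in Theorem \ref{thm:main}}\label{p:suff}
Assume (iv). Take $\delta\leq1$ from Proposition \ref{prop:robust}, set $\gamma(x):=\delta(x)/(1+|x|)$, and let $x$ solve \eqref{eq:scaled}.

\emph{Step 1: A bound at fixed times.}
Let $\|v\|\le M$ and $r:=\max\{1,M\}$, and let $\tau_r$ be the hitting time of $r\B$.
Before $\tau_r$, the input $u=\gamma(x)v$ satisfies $|u|\le\delta(x)$.
Applying Proposition \ref{prop:robust} to the input that is switched off at $\tau_r$, we get, for $|x_0|\le R$,
\begin{align}
\P[\tau_r>t]\le Q_R(t),\quad\P\Big[\sup_{s<\tau_r}|x_s|\ge\rho\Big]\le e_R(\rho).\label{eq:taur}
\end{align}
Let $\sigma_1<\sigma_2<\dots$ be the successive times at which $x$ completes a crossing from $r\B$ to the sphere of radius $r+1$.
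The coefficients are bounded on $(r+1)\B$. Hence there is $h=h(M)>0$ such that a solution starting in $r\B$ reaches that sphere within time $h$ with probability at most $1/2$.
An interval of length $h$ thus contains more than $l$ of the $\sigma_i$ with probability at most $2^{-l}$, so it contains at most two of them in expectation.

Let $\rho>r+1$ and suppose $|x_t|>\rho$, which includes the case of explosion.
Then either $\tau_r>t$, or there is $\sigma_i\le t$ such that $x$ avoids $r\B$ on $[\sigma_i,t]$.
Sort the $\sigma_i$ into the intervals $(t-(k+1)h,t-kh]$ and apply \eqref{eq:taur} conditionally on $\mc F_{\sigma_i}$. This gives
\begin{align}
\P[|x_t|>\rho]&\le\min\{Q_R(t),e_R(\rho)\}+E_M(\rho),\label{eq:tight}\\
E_M(\rho)&:=2\sum_{k\ge0}\min\{Q_{r+1}(kh),e_{r+1}(\rho)\}.\nonumber
\end{align}
As $Q_{r+1}$ is nonincreasing and integrable, dominated convergence gives $E_M(\rho)\to0$ as $\rho\to\infty$.
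In particular, solutions do not explode.

\emph{Step 2: Small inputs.}
Fix $\varepsilon\in(0,1)$.
Let $\Gamma(R,t,M)$ be the least $\rho\ge0$ such that $\P[|x_s|>\rho]\le\varepsilon$ whenever $s\ge t$, $|x_0|\le R$ and $\|v\|\le M$.
It is nondecreasing in $R$ and $M$ and nonincreasing in $t$.
By \eqref{eq:tight} and $Q_R(t)\to0$, both $\Gamma$ and
\begin{align*}
\Gamma_\infty(M):=\sup_{R>0}\lim_{t\to\infty}\Gamma(R,t,M)
\end{align*}
are finite. We claim that
\begin{align}
\Gamma_\infty(M)\to0\ \text{ and }\ \Gamma(M,0,M)\to0\quad\text{as }M\to0.\label{eq:small}
\end{align}
Let $0<\eta<\varepsilon/4$. Choose $\rho>2$ with $E_1(\rho)\le\varepsilon/4$, and by (A) choose $T$ with $\P_\xi[|y_T|>\eta]\le\varepsilon/4$ for $|\xi|\le\rho$.
Let $M\le d(\rho,T,\eta)$.
Since $\gamma\le1$, we can combine \eqref{eq:tight} with Lemma \ref{lem:finite}(b) on $[t,t+T]$ to get
\begin{align*}
\P[|x_{t+T}|>2\eta]\le Q_R(t)+3\varepsilon/4\qquad\forall t\ge0.
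\end{align*}
Hence $\Gamma_\infty(M)\le2\eta$. As $Q_1\equiv0$, also $\Gamma(1,T,M)\le2\eta$.
Finally, \eqref{eq:gronwall} with $y\equiv0$ gives $\P[\sup_{t\le T}|x_t|>\eta]\le\varepsilon$ when $|x_0|$ and $M$ are small enough. This proves \eqref{eq:small}.

\emph{Step 3: Comparison functions.}
The remaining argument is of the deterministic kind found in \cite{sw}.
By \eqref{eq:small} there is $\zeta\in\mc K_\infty$ with $\zeta(M)>\max\{\Gamma(M,0,M),\Gamma_\infty(2M)\}$ for all $M>0$. Put
\begin{align*}
\beta_0(R,t):=\sup_{M\ge0}\big(\Gamma(R,t,M)-\zeta(M)\big)^+.
\end{align*}
The terms with $M\ge R$ vanish, so $\beta_0(R,t)\le\Gamma(R,0,R)$.
Moreover, $\beta_0(R,t)\to0$ as $t\to\infty$.
Indeed, given $\eta>0$, choose $M_0>0$ with $\Gamma_\infty(M_0)<\eta$. For large $t$, all terms with $M\le M_0$ are at most $\eta$.
The range $M_0\le M\le R$ is covered by finitely many intervals $[M',2M']$. On each of them, $\Gamma(R,t,M)\le\Gamma(R,t,2M')\le\zeta(M')\le\zeta(M)$ for large $t$.
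Since $\beta_0$ is monotone in each argument,
\begin{align*}
\beta(R,t):=Re^{-t}+\int_1^2\!\!\int_0^1\beta_0\big(aR,(t-s)^+\big)\,\td s\,\td a
\end{align*}
is of class $\mc{KL}$ and dominates $\beta_0$.
Thus $\Gamma(R,t,M)\le\beta(R,t)+\zeta(M)$, and \eqref{eq:scaled} is SISS. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:harnack}}\label{p:harnack}
We first show that a bounded drift brings the state into a small ball with probability at least a power of its radius, whatever the rank of $g_0$.

\begin{lem}\label{lem:ball}
For each $R\ge1$ there are $\ell_0,M,R',c_0,\kappa>0$ such that the following holds for system \eqref{eq:drift}.
For all $|\xi|\le R$, $d\in(0,1]$ and $\mc F_0$-measurable $x_0\in\B$, there are a deterministic time $s_1\le\ell_0$ and an $(M,R')$-limited input with
$\P[|x_{s_1}-\xi|\le d]\ge c_0d^\kappa$.
\end{lem}
\begin{proof}
Put $\ell_0:=2(R+1)$. For $0\leq s<\ell_0$ let $T:=\ell_0-s$ and
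\begin{align*}
z_s:=x_s-\xi-g_0(\xi)w_s,\qquad\theta_s:=\frac{|w_s|^4+|z_s|^2}{T^2}.
\end{align*}
Then $\theta_0\le1/4$. Until $\theta$ reaches $1$ we apply
\begin{align*}
u=-f_0(x)-Kz/T,
\end{align*}
with $K$ chosen below, and afterwards we apply $u=0$.
The constants $C_i\geq1$ that follow depend only on $R$, $p$ and $g_0$.
While $\theta\le1$ we have $|w|\le\sqrt T$ and $|z|\le T$, and hence $|x-\xi|\le C_1\sqrt T$.
So $x$ stays in a fixed ball, the input is $(M,R')$-limited for suitable $M$ and $R'$, and $G:=g_0(x)-g_0(\xi)$ satisfies $|G|\le C_2\sqrt T$.

We have $\td z=-Kz\,T^{-1}\td s+G\,\td w$.
By It\^o's formula, $\td\theta=\mu\,\td s+\sigma^\top\td w$, where $\sigma=(4|w|^2w+2G^\top z)/T^2$ and
\begin{align*}
T\mu=\frac{(2p+4)|w|^2+|G|^2}{T}-\frac{2K|z|^2}{T^2}+2\theta.
\end{align*}
With $C_3:=2p+6+C_2^2$, it follows that
\begin{align}
T\mu&\le C_3-2K(|z|/T)^2,\label{eq:mu}\\
\sqrt T|\sigma|&\ge4(|w|/\sqrt T)^3-2C_2|z|/T.\label{eq:sigma}
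\end{align}
Set $\eta:=1/(5C_2)$, $K:=C_3/(2\eta^2)$ and $\nu:=C_3^2$.
The drift of $\Phi:=T^{-\nu}(1-\theta)^3$ equals
\begin{align*}
T^{-\nu-1}(1-\theta)\big[\nu(1-\theta)^2-3(1-\theta)T\mu+3T|\sigma|^2\big].
\end{align*}
The bracket is nonnegative for $\theta\le1$, as we check in three cases.
\begin{itemize}
\item If $|z|\ge\eta T$, then $T\mu\le0$ by \eqref{eq:mu}.
\item If $\theta\le1/2$, then $\nu(1-\theta)\ge3C_3\ge3T\mu$, because $C_3\ge6$.
\item Otherwise $|w|^4/T^2\ge\frac12-\eta^2\geq\frac14$, and \eqref{eq:sigma} gives $\sqrt T|\sigma|\ge\sqrt2-\frac25>1$. With $X:=C_3(1-\theta)$, the bracket is then at least $X^2-3X+3>0$.
\end{itemize}
Let $s_1:=\ell_0-(d/C_1)^2$.
Stopped when $\theta$ reaches $1$, the process $\Phi$ is a bounded submartingale on $[0,s_1]$. Therefore
\begin{align*}
(3/4)^3\ell_0^{-\nu}\le(d/C_1)^{-2\nu}\,\P\big[\theta<1\text{ on }[0,s_1]\big].
\end{align*}
On the last event $|x_{s_1}-\xi|\le d$. The lemma follows with $\kappa=2\nu$.
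\end{proof}

We now prove the proposition. Take $\ell_0,c_0,\kappa$ from Lemma \ref{lem:ball} for the radius $R+1$, and set $\Lambda:=4^\kappa$.

\emph{Step 1: Choice of the target.}
For $k\ge0$ define
\begin{align*}
m_k:=q_{R+1-2^{-k}}(t+2^{-k}).
\end{align*}
We may assume that $m_0=q_R(t+1)$ is positive.
Since $m_k\le1$ for all $k$, there is a least $k$ with $m_{k+1}\le\Lambda m_k$, and for this $k$ we have $m_k\ge\Lambda^km_0$.
Put $r:=2^{-k-1}$ and choose $\xi$ with $|\xi|\le R+1-2r$ and $\pi(t+2r,\xi)\ge m_k/2$.
By the definition of $m_{k+1}$,
\begin{align}
\pi(t+r,\xi')\le\Lambda m_k\quad\text{whenever }|\xi'-\xi|\le r.\label{eq:doubling}
\end{align}
Let $\epsilon\in(0,1)$ be a constant, chosen below independently of $t$ and $k$.
Apply Lemma \ref{lem:ball} with $d:=\epsilon^2r^2$.
The event $F:=\{|x_{s_1}-\xi|\le d\}$ satisfies
\begin{align}
\P[F]\ge c_0\epsilon^{2\kappa}\Lambda^{-k-1}.\label{eq:PF}
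\end{align}
Outside $F$ we set $S:=s_1$.

\emph{Step 2: Coupling.}
In this step we condition on $F$ and count time from $s_1$.
Let $y$ be the nominal solution from $\xi$, driven by the same noise as $x$.
Apply $u=-K'(x-y)/|x-y|$ until the first time $D$ at which
\begin{align*}
x=y,\quad\text{or}\quad|x-y|=1,\quad\text{or}\quad|y-\xi|=r,
\end{align*}
or the elapsed time equals $\epsilon r^2$. Set $S:=s_1+D\le\ell_0+1$.
The equation for $(x,y)$ is locally Lipschitz off the diagonal, and its coefficients are bounded before $D$, so this defines an input.
Up to $D$, both solutions lie in $(R+2)\B$.
Let $L$ be a Lipschitz constant of $f_0$ and $g_0$ on this ball, and take $K':=1+L+L^2$.
Then the drift of $|x-y|$ is at most $-1$ before $D$, so
\begin{align*}
\E\big[|x_D-y_D|+D\big]\le d.
\end{align*}
Hence each of the events $|x_D-y_D|=1$ and $D=\epsilon r^2$ has probability at most $\epsilon$.
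Furthermore, $\E|y_D-\xi|^2\le C\epsilon r^2$, where $C$ depends only on bounds for $f_0$ and $g_0$ on $(R+2)\B$. So $|y_D-\xi|=r$ has probability at most $C\epsilon$.
With $\epsilon:=1/(4\Lambda(C+2))$ we conclude that $\P[x_D\ne y_D]\le1/(4\Lambda)$.
Since $D\le r$, the strong Markov property and \eqref{eq:doubling} give
\begin{align*}
\tfrac12m_k\le\pi(t+2r,\xi)&\le\E[\pi(t+r,y_D)]\\
&\le\E[\pi(t,x_D)]+\tfrac14m_k.
\end{align*}

\emph{Step 3: Conclusion.}
We have shown that $\E[\pi(t,x_S)\mid F]\ge m_k/4\ge\Lambda^km_0/4$.
When we multiply by \eqref{eq:PF}, the dependence on $k$ cancels, and \eqref{eq:harnack} follows with $c:=c_0\epsilon^{2\kappa}/(4\Lambda)$.
After enlarging $M$ and $R'$ to at least $K'$ and $R+2$, the input is $(M,R')$-limited. None of these constants depends on $t$. \hfill$\square$

\subsection{Proof of necessity in Theorem \ref{thm:main}}\label{p:nec}
Assume (ii) or (iii), with scaling $\gamma$.
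The zero input gives (A). To prove (R), fix $R\ge1$ and let $x_0=0$.

\emph{Step 1: A counting inequality.}
Let $\ell,M,R'$ be given.
Every $(M,R')$-limited input $u$ equals $\gamma(x)v$ with $\|v\|\le M/\min_{R'\B}\gamma$.
By SISS there is thus a $\rho$ such that
\begin{align}
\P[|x_t|\le\rho]\ge\tfrac12\qquad\forall t\ge0\label{eq:half}
\end{align}
for all such inputs in the class under consideration.
By (A), choose $T\ge1$ with $\P_\xi[|y_T|\le1]\ge1/2$ for $|\xi|\le\rho$, and put $\Delta:=\ell+T$.

Let $K$ be a positive integer, and suppose in addition that $u$ vanishes outside the windows $[k\Delta,k\Delta+\ell)$, $1\le k<K$. Define
\begin{align*}
G_k:=\{|x_{k\Delta}|\le1\},\qquad A_k:=G_k\setminus\bigcup_{l=k+1}^KG_l.
\end{align*}
The input is zero on $[k\Delta-T,k\Delta)$, so $\P[G_k]\ge1/4$ for $k\geq1$.
The events $A_k$ are disjoint, and therefore
\begin{align}
\sum_{k=1}^{K-1}\P[A_k\mid G_k]\le4.\label{eq:count}
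\end{align}
Note that $\Delta$ does not depend on $K$.

\emph{Step 2: (ii) implies (R).}
Take $\ell,M,R',c$ from Proposition \ref{prop:harnack}.
In the $k$th window, apply the input of that proposition for $t=(K-k)\Delta$ if $G_k$ occurs, and apply zero otherwise.
On $G_k$, let $S\in[k\Delta,k\Delta+\ell]$ be the time at which this input stops.
Suppose the nominal continuation from $x_S$ avoids $\B$ for a time $(K-k)\Delta$.
Then no later window is activated, $x$ coincides with this continuation, and $A_k$ occurs.
By \eqref{eq:harnack},
\begin{align*}
\P[A_k\mid G_k]\ge c\,q_R\big((K-k)\Delta+1\big).
\end{align*}
Inserting this in \eqref{eq:count} and letting $K\to\infty$ gives $\sum_{j\ge1}q_R(j\Delta+1)\le4/c$.
Since $q_R$ is nonincreasing, it is integrable.

Apart from (A), this argument used SISS only through \eqref{eq:half}, and any positive constant in place of $1/2$ would serve. This proves Remark \ref{rem:zero}.

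\emph{Step 3: (iii) implies (R).}
A feedback input does not remember whether $G_k$ occurred, so it could disturb an excursion launched earlier.
We therefore use excursions that stay away from the region where the input acts.
Let $\tilde q(t):=1$ for $t<1$ and
\begin{align*}
\tilde q(t):=\sup_{|\xi|\le R}\P_\xi\Big[\min_{1\le s\le t}|y_s|>R\Big]\qquad\text{for }t\ge1.
\end{align*}
Apply Step 1 with $\ell:=1$, $R':=R+1$ and $M:=R+1+\max_{R'\B}(|f_0|+|g_0|)$. Then $\Delta\ge2$.
Given $K$, monotone convergence and lower semicontinuity provide points $\xi_k\in R\B$, $1\le k<K$, and a common $\epsilon\in(0,1)$ such that
\begin{align}
\P_\xi\Big[\min_{1\le s\le(K-k)\Delta}|y_s|>R+\epsilon\Big]\ge\tfrac12\tilde q\big((K-k)\Delta\big)\label{eq:launch}
\end{align}
whenever $|\xi-\xi_k|\le\epsilon$.
Let $\chi:\R^n\to[0,1]$ be Lipschitz, equal to $1$ on $R\B$ and to $0$ outside $(R+\epsilon)\B$.
In the $k$th window apply
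\begin{align*}
u^1&=\chi(x)\Big(-f_0(x)+\frac{(R+1)(\xi_k-x)}{\max\{|\xi_k-x|,\epsilon\}}\Big),\\
u^2&=-\chi(x)g_0(x).
\end{align*}
This input is $(M,R')$-limited, and $v=u/\gamma(x)$ is a feedback input.
It changes the coefficients only on a compact set, so no solution explodes, as required of the inputs in \cite{source}.

On $G_k$ the state moves without noise along the segment towards $\xi_k$, and it is within $\epsilon$ of $\xi_k$ at time $k\Delta+1$.
No window meets $[k\Delta+1,k\Delta+2)$.
Hence, if the nominal continuation from time $k\Delta+1$ belongs to the event in \eqref{eq:launch}, the input never acts on it and $A_k$ occurs.
Now \eqref{eq:count} yields $\sum_{j\ge1}\tilde q(j\Delta)\le8$, so $\tilde q$ is integrable.

It remains to pass from $\tilde q$ to $q_R$.
For a nominal solution from $R\B$, let $S_0:=0$ and
\begin{align*}
S_k:=\inf\{s\ge S_{k-1}+1:|y_s|\le R\}.
\end{align*}
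The increments have conditional tails bounded by $\tilde q$, and in particular they are finite.
Let $N:=\min\{k:S_k\ge\tau\}$, so that $\{N\ge k\}=\{S_{k-1}<\tau\}$.
By (A) there is an integer $J\geq1$ with $q_R(J)\le1/2$.
Since $S_{k+J}\ge S_k+J$, we get $\P[S_{k+J}<\tau]\le\frac12\P[S_k<\tau]$.
Thus $N$ has geometric tails, uniformly in the initial state.
As $\tau\le S_N$, Lemma \ref{lem:sum} shows that $q_R$ is integrable. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:nondeg}}\label{p:nondeg}
Condition (R) implies that the means are finite. Conversely, assume (A) and $\E_\xi[\tau]<\infty$ for all $\xi$, and let $R>1$. Below, $C$ and $c$ denote positive constants depending on $R$.
By (A) and the Markov property, the exit time from $\{1<|y|<R\}$ has exponential tails, uniformly in the initial state. Hence
\begin{align}
q_R(2t)\le Ce^{-ct}+\sup_{|\xi|=R}\pi(t,\xi).\label{eq:sphere}
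\end{align}
For $n=1$ the supremum is at most $\pi(t,R)+\pi(t,-R)$, which is integrable.

For $n\ge2$ it suffices to treat the radii $R$ of Assumption \ref{assm:nondeg}, as $q_R$ is nondecreasing in $R$.
Choose an open spherical shell $U$ that contains $\{|\xi|=R\}$, whose closure is disjoint from $\B$, and on which $\mc L_0$ is uniformly elliptic.
The exit time $\sigma$ from $U$ has uniform exponential tails as well.
For continuous $\phi\ge0$ on $\partial U$, the function $\xi\mapsto\E_\xi[\phi(y_\sigma)]$ is the classical solution of the Dirichlet problem for $\mc L_0$ \cite[Theorem 6.13]{gt}.
By Harnack's inequality \cite[Corollary 9.25]{gt}, nonnegative solutions have comparable values on the connected compact set $\{|\xi|=R\}$, with a constant independent of the solution.
So, for a fixed $\xi_0$ on this sphere, $\P_\xi[y_\sigma\in\cdot\,]\le C\,\P_{\xi_0}[y_\sigma\in\cdot\,]$ whenever $|\xi|=R$.
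By the strong Markov property,
\begin{align*}
\pi(2t,\xi)&\le\P_\xi[\sigma>t]+C\,\E_{\xi_0}[\pi(t,y_\sigma)]\\
&\le Ce^{-ct}+C\pi(t,\xi_0).
\end{align*}
The right side is integrable, and \eqref{eq:sphere} gives (R). \hfill$\square$

\section{Conclusion}\label{s:conclusion}
We characterized the locally Lipschitz SDEs that can be made SISS by a state-dependent input scaling, however the input enters.
Besides uniform attractivity in probability, the hitting-time tails from each bounded set must lie below a single integrable function.
Additive non-anticipating disturbances in the drift already detect any violation of this condition.
For scalar systems, and for noise that is nondegenerate on arbitrarily large spheres, it can be replaced by finiteness of the mean hitting times.
For degenerate noise, even locally bounded mean hitting times do not suffice.

\end{document}
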